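# Breakdown Point of the Fréchet Cumulative Covariance Net for Nonlinear Sufficient Dimension Reduction with Random Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sufficient dimension reduction based on the Fréchet cumulative covariance (FCCov) uses the response only through comparisons of distances, and it resists outliers in simulations. However, the amount of contamination it tolerates is unknown. In this paper, we show that the breakdown point of its leading direction equals the leading FCCov eigenvalue up to absolute constants. We then ask how small this eigenvalue can be when the predictors determine the response exactly. Under a mild condition, it has a positive distribution-free lower bound if and only if some finite ordering of pairwise distances cannot occur in the response space. The bound is inverse polynomial in the dimension for the Euclidean, Hellinger, total variation and Log-Cholesky metrics. For the affine-invariant metric it is exponentially small. In particular, there is a noiseless model with $m\times m$ positive definite responses whose breakdown point is at least $cm^{-4}$ under the Log-Cholesky metric and at most $Ce^{-cm}$ under the affine-invariant metric.

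## 1 Introduction

Sufficient dimension reduction (SDR) seeks a few functions of a predictor $X$ that carry its information about a response $Y$. The linear theory began with Li (1991), and Lee, Li and Chiaromonte (2013) formulated the nonlinear theory through $\sigma$-fields. Outliers are a long-standing concern. Sliced inverse regression is sensitive to them (Gather, Hilker and Becker, 2002). Distance covariance, which underlies several newer methods, has breakdown value zero (Leyder, Raymaekers and Rousseeuw, 2024).

For responses in a metric space, Yuan, Wang and Yu (2025) introduced FCCov, modelled on the cumulative covariance of Zhou et al. (2020). Their method, FCCov-Net, maximizes the covariance between a function of $X$ and the indicators of random balls. They proved unbiasedness and convergence rates, and supported robustness by simulation. To our knowledge, its breakdown point has not been studied.

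Our motivating example is their experiment with symmetric positive definite (SPD) responses, where the Log-Cholesky and affine-invariant metrics perform similarly. One might expect the two metrics to be similarly robust. For location and scatter in dimension $q$, breakdown points of order $1/q$ are classical (Maronna, 1976; Donoho and Gasko, 1992). Jiang, Chang and Mostajeran (2026) obtain a guarantee of that order for a median on Hadamard manifolds, a class that includes the affine-invariant geometry.

We therefore ask: *how much contamination does FCCov-Net tolerate, and how does the answer depend on the geometry of the response?* Our contributions are as follows.

- The breakdown point of the leading direction is of the order of the leading FCCov eigenvalue. For Euclidean responses with a density and an independent irrelevant predictor, it never exceeds $1/5$.
- We characterize the spaces in which noiseless models have a distribution-free breakdown guarantee.
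- We prove an inverse polynomial guarantee for every metric used by Yuan et al. (2025) except the affine-invariant one. The classical order $1/q$ fails even in Euclidean space.
- For the affine-invariant metric, the best guarantee is positive but exponentially small in the matrix size.

Section 2 fixes notation. Section 3 treats the breakdown point, Section 4 gives the characterization, and Section 5 studies the dependence on dimension. Section 6 lists what remains open. All proofs are in the supplementary material that follows it.

## 2 Preliminaries

### 2.1 Notation

The predictor $X$ lies in $\mathbb R^p$. The response $Y$ has law $\mu$ on a separable metric space $(\mathcal Y,d)$, and $\tilde Y,\bar Y$ are independent draws from $\mu$, independent of $(X,Y)$. Put
$$B(z,w)=\{y:d(z,y)<d(z,w)\}.$$
We write $\mathcal G\subseteq\sigma(X)$ for the central $\sigma$-field, and use only that $Y$ and $X$ are independent given $\mathcal G$. The letters $c,C$ denote positive absolute constants.

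### 2.2 FCCov-Net

For square-integrable $U$, Yuan et al. (2025) define
$$\mathrm{FCCov}(U\mid Y)=E\big[\operatorname{cov}^2\{U,I_B(Y)\mid B\}\big],\qquad B=B(\tilde Y,\bar Y).$$
On centred functions of $X$, this is the quadratic form of a positive operator of trace at most $1/4$. Its largest eigenvalue is
$$\lambda(X,Y)=\max\{\mathrm{FCCov}(f(X)\mid Y):Ef(X)=0,\ Ef^2(X)=1\}.$$
A maximizer is called a *leading direction*. It is the first population target of FCCov-Net.

Let $\lambda(\mu)$ be the same maximum over functions of $Y$. Conditioning on $Y$ shows that $\lambda(X,Y)\le\lambda(\mu)$, with equality when $Y$ is a function of $X$.

## 3 Breakdown Point: A Robustness Measure for FCCov-Net

A direction has unit variance, so it cannot diverge as in the definition of Hampel (1971). It can instead leave the class of $\mathcal G$-measurable functions. We measure this by
$$b(f)=E\big[f(X)-E\{f(X)\mid\mathcal G\}\big]^2\in[0,1].$$
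Unbiasedness means that $b(f)=0$.

**Definition 3.1.** An $\varepsilon$-contamination is a random object $Y'$, defined jointly with $(X,Y)$, such that $P(Y'\ne Y)\le\varepsilon$. The *breakdown point* $\varepsilon^*$ is the infimum of those $\varepsilon\le1$ for which some $\varepsilon$-contamination gives $(X,Y')$ a leading direction with $b(f)\ge1/2$. If there is no such $\varepsilon$, set $\varepsilon^*=1$.

The upper bounds need two assumptions.

**Assumption 1.** The law $\mu$ is *tie-free*: $P\{d(\tilde Y,Y)=d(\tilde Y,\bar Y)\}=0$.

**Assumption 2.** For each $\varepsilon\in(0,1)$, some event in $\sigma(X)$ has probability $\varepsilon$ and is independent of $\mathcal G$.

Assumption 1 holds if $\mu$ vanishes on spheres. Assumption 2 holds if one irrelevant predictor is continuous and independent of the others.

**Theorem 3.2.** *Let $\lambda=\lambda(X,Y)>0$.*

*(a) If $\varepsilon\le\lambda/7$, every leading direction under every $\varepsilon$-contamination satisfies $b(f)\le3\varepsilon/\lambda$. Hence $\varepsilon^*\ge\lambda/7$.*

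*(b) Under Assumptions 1 and 2, $\varepsilon^*\le30\lambda$ whenever $\lambda\le10^{-3}$. Hence $\varepsilon^*\le C\lambda$ for every $\lambda$.*

*(c) Under Assumption 2, if $\mathcal Y$ is unbounded and $\mu$ vanishes on spheres, then $\varepsilon^*\le\min(5\lambda,1/5)$.*

Part (c) is consistent with the good performance reported by Yuan et al. (2025) at higher contamination levels. Their response outliers are placed independently of $X$, which preserves unbiasedness. Ours occur on an event determined by an irrelevant predictor, as when one batch of measurements is faulty.

## 4 The FCCov Floor of a Metric Space

A weak regression makes $\lambda(X,Y)$ small in any space. To isolate the effect of geometry, we consider *noiseless models*, meaning that $Y=g(X)$ and Assumptions 1 and 2 hold.

**Definition 4.1.** The *FCCov floor* is $\lambda_*(\mathcal Y,d)=\inf\{\lambda(\mu):\mu\text{ is tie-free}\}$.

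On a Polish space, every tie-free law arises from a noiseless model: take $X$ uniform on $[0,1]^2$ and $Y=g(x_1)$. By Theorem 3.2, the infimum of $\varepsilon^*$ over noiseless models then lies between $\lambda_*/7$ and $C\lambda_*$.

The eigenvalues associated with a tie-free law always sum to $1/6$. A small floor therefore means that this fixed total can be spread over very many directions.

Say that a strict ordering of the pairs from $\{1,\dots,k\}$ *occurs* in $\mathcal Y$ if it is the ordering by distance of some $k$ distinct points.

**Theorem 4.2.**

*(a) If some ordering of the $K=\binom k2$ pairs does not occur in $\mathcal Y$, then $\lambda_*\ge(4K^{K+1})^{-3}$.*

*(b) Suppose every open ball carries a law that vanishes on spheres. If every ordering occurs, for every $k$, then $\lambda_*=0$.*

Tabaghi et al. (2020) use distance orderings to distinguish spaces of constant curvature. Theorem 4.2 shows that excluding any one ordering gives a robustness guarantee for all tie-free laws. Part (a) uses the counting argument for quasirandom graphs (Chung, Graham and Wilson, 1989).

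## 5 Dependence on the Dimension

### 5.1 Euclidean Responses

**Theorem 5.1.** *For every $q\ge1$,*

*(a) $cq^{-2}\le\lambda_*(\mathbb R^q,\ell_2)\le Cq^{-1.007}$;*

*(b) $\lambda_*(\mathbb R^q,\ell_1)\ge c\{q\log(2q)\}^{-2}$.*

The lower bounds require no moment or density condition. They pass to subsets, so they cover the Hellinger and total variation metrics on $q$ categories. They also cover the Wasserstein metric computed from $q$ quantiles.

The closest result to the lower bound in (a) is the spectral bound of Forster (2002) for sign patterns of half-spaces. Applied to balls, it treats one radius per centre, whereas an FCCov direction must serve all radii at once. Our proof instead uses Gini's mean difference and positive definiteness. The upper bound adapts the interpolation by which Alman and Williams (2017) showed that Hadamard matrices are not rigid.

### 5.2 Symmetric Positive Definite Responses

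Let $\mathcal S_m^+$ be the set of $m\times m$ SPD matrices. Under the Log-Cholesky metric $d_L$, it is isometric to Euclidean space of dimension $m(m+1)/2$ (Lin, 2019). The affine-invariant metric is
$$d_A(Y_1,Y_2)=\|\log(Y_1^{-1/2}Y_2Y_1^{-1/2})\|_F .$$

To make $\lambda(\mu)$ exponentially small, balls of almost every radius must resemble random sets. We achieve this by arranging that affine-invariant distances are ordered by a determinant. Small determinants encode complicated functions, as in Valiant (1979). The difficulty is that a distance vanishes on the diagonal, which puts into our determinant a structured factor that FCCov would detect. We cancel this factor off the diagonal with a second determinant.

**Theorem 5.2.** *For every $m\ge1$,*

*(a) $\lambda_*(\mathcal S_m^+,d_L)\ge cm^{-4}$;*

*(b) $0<\lambda_*(\mathcal S_m^+,d_A)\le C\,(0.95)^{m/18}$;*

*(c) there is a noiseless model, whose response has a smooth compactly supported density on $\mathcal S_m^+$, such that*
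$$\varepsilon^*\ge cm^{-4}\ \text{ under }d_L,\qquad \varepsilon^*\le C\,(0.95)^{m/18}\ \text{ under }d_A .$$

Thus the guarantees for location estimation on Hadamard manifolds have no polynomial counterpart for FCCov-Net. The same data can be polynomially robust under one standard metric and exponentially fragile under the other.

## 6 Conclusion

The leading FCCov eigenvalue governs the robustness of the leading direction, and its worst-case size separates the two SPD metrics. These are population results for contamination of the response. The matrices in Theorem 5.2(c) are very ill-conditioned, and the separation appears only for large $m$.

We have not determined the exact Euclidean exponent, which lies between $1.007$ and $2$, or the exact rate under $d_A$. The floor under a bound on the condition number and the breakdown of later directions also remain open.

## Supplementary Material

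### S.1 Rank Representation

Let $F_z$ be the distribution function of $d(z,Y)$. If $\mu$ is tie-free, $F_z$ is continuous for almost every $z$. Then $R_z(y)=F_z\{d(z,y)\}$ is uniformly distributed under $\mu$.

For centred $U$, put $G_z(s)=E[U\,I\{R_z(Y)<s\}]$. We have $G_z(0)=G_z(1)=0$ and $G_z'(s)=E\{U\mid R_z(Y)=s\}$, so $\|G_z'\|_2^2\le EU^2$. The covariance of $U$ with the ball of centre $z$ and radius $r$ is $G_z\{F_z(r)\}$. Hence, by Wirtinger's inequality,
$$\mathrm{FCCov}(U\mid Y)=\int\|G_z\|_2^2\,d\mu(z),\qquad \|G_z\|_2^2\le EU^2/\pi^2. \tag{1}$$
Also, $\mu\{B(\tilde Y,\bar Y)\}$ is uniform on $[0,1]$, so $E[\mu(B)\{1-\mu(B)\}]=1/6$.

### S.2 Proof of Theorem 3.2

**Part (a).** Couple the random balls $B,B'$ of $Y,Y'$ so that $P(B\ne B')\le2\varepsilon$. For any Borel set $D$ and centred $U$,
$$|\operatorname{cov}\{U,I_D(Y')-I_D(Y)\}|\le\sqrt\varepsilon\,\|U\|_2. \tag{2}$$
Let $f_1$ be a leading direction of $(X,Y)$. Its squared covariance with an indicator is at most $1/4$, so $E\operatorname{cov}^2\{f_1,I_{B'}(Y)\}\ge\lambda-\varepsilon/2$. By (2) and the triangle inequality,
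$$\lambda':=\lambda(X,Y')\ge\big(\sqrt{\lambda-\varepsilon/2}-\sqrt\varepsilon\big)^2\ge\lambda/3 .$$

Let $f$ be a leading direction of $(X,Y')$ and put $g=f-E(f\mid\mathcal G)$. Conditional independence gives $E(g\mid Y)=0$. The spectral theorem and (2) yield
$$\lambda'\|g\|_2^4=\lambda'\langle g,f\rangle^2\le\mathrm{FCCov}(g\mid Y')\le\varepsilon\|g\|_2^2 .$$
Therefore $b(f)\le3\varepsilon/\lambda<1/2$.

**The contamination for (b) and (c).** Take an event $A$ of probability $\varepsilon$ from Assumption 2. It is independent of $(\mathcal G,Y)$. Fix $y_0$ with $F_{y_0}$ continuous. Let $Y'=y_0$ on $A$, and $Y'=Y$ elsewhere. With $a(D)=I_D(y_0)-\mu(D)$,
$$P(Y'\in D\mid X)-P(Y'\in D)=(I_A-\varepsilon)a(D)+I_{A^c}\{P(Y\in D\mid\mathcal G)-\mu(D)\}.$$
Every unit eigenfunction with positive eigenvalue therefore has the form
$$f=\alpha\frac{I_A-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}}+\frac{I_{A^c}h}{\sqrt{1-\varepsilon}},\qquad\alpha^2+\|h\|_2^2=1,$$
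where $h$ is centred and $\mathcal G$-measurable. For functions of this form, $b(f)=1-(1-\varepsilon)\|h\|_2^2\ge\alpha^2$, and
$$\mathrm{FCCov}(f\mid Y')=(1-\varepsilon)E\big[\alpha\sqrt\varepsilon\,a(B')+\operatorname{cov}\{h,I_{B'}(Y)\}\big]^2 .$$
Define
$$t=\varepsilon Ea^2(B'),\qquad u=\sup_{\|h\|_2=1}E\operatorname{cov}^2\{h,I_{B'}(Y)\}.$$
It suffices to prove $t>u$. Indeed, if a leading direction has $h\neq0$, restrict the quadratic form to the plane spanned by its two summands. The top eigenvector of a symmetric $2\times2$ matrix has more weight on the larger diagonal entry. Thus $\alpha^2>1/2$.

The ball $B'$ is $B(\tilde Y,\bar Y)$ with probability $(1-\varepsilon)^2$. It is $B(y_0,\bar Y)$ or $B(\tilde Y,y_0)$ with probability $\varepsilon(1-\varepsilon)$ each, and is empty otherwise. Put
$$\tau=Ea^2\{B(\tilde Y,\bar Y)\},\quad \tau'=Ea^2\{B(\tilde Y,y_0)\},\quad \omega=\sup_{\|h\|_2=1}E\operatorname{cov}^2\{h,I_{B(\tilde Y,y_0)}(Y)\}.$$
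Since $Ea^2\{B(y_0,\bar Y)\}=1/3$, we obtain from (1)
$$\frac t{1-\varepsilon}=\varepsilon\Big\{(1-\varepsilon)\tau+\frac\varepsilon3+\varepsilon\tau'\Big\},\qquad \frac u{1-\varepsilon}\le(1-\varepsilon)\lambda+\frac\varepsilon{\pi^2}+\varepsilon\omega. \tag{3}$$

**Part (b).** The average of $\tau$ over $y_0\sim\mu$ is $1/6$, so we may choose $y_0$ with $\tau\ge1/6$. For $U=h$ of unit norm, integrating $(G_z^2)'$ from both endpoints gives
$$G_z(s)^2\le\int_0^1|G_zG_z'|\le\|G_z\|_2.$$
Thus $\omega\le\sqrt\lambda$. By (3), $t>u$ once $\varepsilon(1/6-\pi^{-2}-\sqrt\lambda)>\lambda$. This holds for $\varepsilon=30\lambda$ when $\lambda\le10^{-3}$.

**Part (c).** Let $y_0$ tend to infinity. Dominated convergence gives $\tau\to1/3$ and $\tau'\to1$. It also gives $\omega\to0$, because $\mu\{B(\tilde Y,y_0)\}\to1$. So it suffices that
$$\varepsilon/3+\varepsilon^2>(1-\varepsilon)\lambda+\varepsilon/\pi^2.$$
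Since $\lambda\le\pi^{-2}$, this holds at both $\varepsilon=5\lambda$ and $\varepsilon=1/5$. ∎

### S.3 Proof of Theorem 4.2(a)

Let $\mu$ be tie-free and put $\delta=\lambda(\mu)^{1/3}$. For a Borel set $A$, take $U=I_A(Y)-\mu(A)$. Then $G_z$ is 1-Lipschitz and vanishes at both endpoints, so $\|G_z\|_2^2\ge\frac23\|G_z\|_\infty^3$. By (1) and Jensen's inequality, $\int\|G_z\|_\infty d\mu(z)\le\delta$. Consequently, for every Borel $A'$ and every $r$,
$$\Big|P\{\tilde Y\in A',Y\in A,d(\tilde Y,Y)\le r\}-\mu(A)\int_{A'}F_z(r)\,d\mu(z)\Big|\le\delta .$$

Let $F$ be the distribution function of $d(\tilde Y,Y)$, which is continuous. Taking $A'=\mathcal Y$ and using the symmetry of $d$ gives $|\int_AF_z(r)d\mu(z)-\mu(A)F(r)|\le\delta$ for every $A$. Combining the two bounds,
$$\big|P\{\tilde Y\in A',Y\in A,d(\tilde Y,Y)\le r\}-\mu(A)\mu(A')F(r)\big|\le2\delta. \tag{4}$$

Split $[0,\infty)$ into consecutive intervals $J_1,\dots,J_K$, each of probability $1/K$ under $F$. Integrating (4) over level sets gives, for measurable $\phi,\psi$ with values in $[0,1]$,
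$$\big|E\,\phi(\tilde Y)\psi(Y)\big[I\{d(\tilde Y,Y)\in J_e\}-1/K\big]\big|\le4\delta .$$

Draw $k$ independent points from $\mu$. Consider the event that, for every $e$, the $e$th pair in the excluded ordering has its distance in $J_e$. Its indicator is a product of $K$ indicators. Replace these by $1/K$, one at a time. Conditioning on the other $k-2$ points shows that each replacement changes the expectation by at most $4\delta$. The event has probability zero, so $K^{-K}\le4K\delta$. ∎

### S.4 Proof of the Lower Bounds in Theorem 5.1

**Step 1: localization.** We may assume $\delta=\lambda(\mu)^{1/3}\le1/32$. Choose $r$ with $F(r)=1/2$. Some closed ball $S$ of radius $r$ has $\mu(S)\ge1/2$. The conditional law $\mu_S$ is tie-free. By (4), two independent draws from it are more than $r$ apart with probability at least $1/4$.

Extend a $\mu_S$-centred function by zero, and retain only the balls with $\tilde Y,\bar Y\in S$. This gives
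$$\lambda(\mu)\ge\mu(S)^3\lambda(\mu_S)\ge\lambda(\mu_S)/8.$$
After replacing $\mu$ by $\mu_S$ and rescaling, we may assume that all distances are at most 1 and that $P\{d(\tilde Y,Y)>1/2\}\ge1/4$. Write $\lambda=\lambda(\mu)$.

**Step 2: a spectral inequality.** Put $\kappa=d^2$ for $\ell_2$ and $\kappa=d$ for $\ell_1$. Then $\kappa(z,y)=\|\Phi(z)-\Phi(y)\|^2$ for a centred map $\Phi$ into a Hilbert space. For $\ell_2$, take $\Phi(y)=y-EY$. For $\ell_1$, take $\Phi(y)(i,t)=I\{y_i\le t\}-Q_i(t)$, where $Q_i$ is the distribution function of the $i$th coordinate. We have $\|\Phi\|\le1$, and the covariance operator $\Sigma$ of $\Phi(Y)$ satisfies
$$1/32\le\operatorname{tr}\Sigma=E\kappa(\tilde Y,Y)/2\le1/2.$$

Let $H(z,y)=R_z(y)-1/2$. This kernel annihilates constants and maps a centred function to $z\mapsto-\int_0^1G_z$. By (1), its operator norm on $L_2(\mu)$ is at most $\sqrt\lambda$.

Put $J=E\{H(\tilde Y,Y)\kappa(\tilde Y,Y)\}$ and expand
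$$\kappa(z,y)=\|\Phi(z)\|^2+\|\Phi(y)\|^2-2\langle\Phi(z),\Phi(y)\rangle .$$
The first term contributes zero to $J$, and the second at most $\sqrt\lambda$. Expanding in an orthonormal basis, the third contributes at most $2\sqrt\lambda\operatorname{tr}\Sigma$. Thus $J\le2\sqrt\lambda$.

Let $Z_1,Z_2,Y_1,Y_2$ be independent with law $\mu$. Gini's identity for a continuous variable, $E|W_1-W_2|=4E[W\{F_W(W)-1/2\}]$, gives
$$4J=E|\kappa(Z_1,Y_1)-\kappa(Z_1,Y_2)|.$$
Put $\Delta=\langle\Phi(Z_1)-\Phi(Z_2),\Phi(Y_1)-\Phi(Y_2)\rangle$. Then $|\Delta|\le1$ and
$$2\Delta=\kappa(Z_1,Y_2)-\kappa(Z_1,Y_1)+\kappa(Z_2,Y_1)-\kappa(Z_2,Y_2).$$
Hence $4J\ge E|\Delta|\ge E\Delta^2=4\|\Sigma\|_{\rm HS}^2$, and so
$$2\sqrt\lambda\ge\|\Sigma\|_{\rm HS}^2. \tag{5}$$

**Step 3: the dimension.** For $\ell_2$, we have $\|\Sigma\|_{\rm HS}^2\ge(\operatorname{tr}\Sigma)^2/q$, and (5) finishes the proof.

For $\ell_1$, put $u_i=Q_i(1-Q_i)$, so that $\operatorname{tr}\Sigma=\sum_i\int u_i$. Where $u_i>0$, put $\theta_i=\log\{Q_i/(1-Q_i)\}$. For such $s\le t$, the kernel of $\Sigma$ satisfies
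$$\Sigma\{(i,s),(i,t)\}^2=Q_i(s)^2\{1-Q_i(t)\}^2=u_i(s)u_i(t)e^{-|\theta_i(s)-\theta_i(t)|}.$$

Let $L=\lceil\log(64q)\rceil$. Each $u_i$ is supported on an interval of length at most 1, and $u_i\le e^{-|\theta_i|}$. So the points with $|\theta_i|\ge L$ contribute at most $1/64$ to the trace. Divide the remaining points into $2Lq$ cells according to $i$ and $\lfloor\theta_i\rfloor$. Keeping only pairs in the same cell, the Cauchy–Schwarz inequality gives
$$\|\Sigma\|_{\rm HS}^2\ge e^{-1}64^{-2}/(2Lq).$$
Now apply (5). ∎

### S.5 Two Lemmas and the Proof of Theorem 4.2(b)

Let $V$ be a finite set with the uniform law, and let $v:V^2\to\mathbb R$. Write $\pi_x(t)$ for the proportion of $w$ with $v(x,w)=t$. Put
$$\Gamma=\sum_t\max_x\pi_x(t),\qquad\eta=E_x\sum_t\pi_x(t)^2 .$$
Let $\sigma$ be such that, for every $t$, the kernel $I\{v<t\}$ is within $\sigma$ of a constant kernel in operator norm on $L_2(V)$.

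**Lemma S.1.** *Let $\mathcal E\subseteq V^2$ be symmetric, contain the diagonal, and occupy a proportion at most $\rho$ of each row. Suppose that points $y_x\in\mathcal Y$ satisfy $d(y_x,y_w)<d(y_x,y_{w'})$ whenever $(x,w')\notin\mathcal E$ and either $(x,w)\in\mathcal E$ or $v(x,w)<v(x,w')$. If $\mu$ is the average of laws $\mu_x$ carried by sufficiently small balls about the $y_x$, then*
$$\lambda(\mu)\le3\Gamma\sigma^2+3\eta+4\rho^2 .$$

*Proof.* Take the balls small enough to preserve the finitely many strict inequalities. Let $\xi,x,w'$ be the mixture labels of $Y,\tilde Y,\bar Y$. Let $U=\psi(Y)$ have mean zero and variance one.

If $(x,w')\in\mathcal E$, then $Y\in B$ forces $(x,\xi)\in\mathcal E$. The squared covariance is then at most $\mu(B)\le\rho$. This case contributes at most $\rho^2$.

Otherwise put $t=v(x,w')$. Then $I_B(Y)=I\{v(x,\xi)<t\}$ unless $(x,\xi)\in\mathcal E$ or $v(x,\xi)=t$. Therefore
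$$|\operatorname{cov}\{U,I_B(Y)\}|\le\big|E[U\,I\{v(x,\xi)<t\}]\big|+E\{|U|I_{\mathcal E}(x,\xi)\}+\sqrt{\pi_x(t)} .$$
Over $(x,w')$, the three terms have mean squares at most $\Gamma\sigma^2$, $\rho^2$ and $\eta$. The middle bound is Schur's test for the symmetric kernel $I_{\mathcal E}$. ∎

We always choose the $\mu_x$ to vanish on spheres, so that $\mu$ is tie-free.

**Lemma S.2.** *For $V=\{0,1\}^n$, there are integers $M\ge2$ and $a_1,\dots,a_n$ such that*
$$v(x,w)=\tfrac54-\cos\{2\pi S(x,w)/M\},\qquad S(x,w)=\sum_ia_ix_iw_i,$$
*satisfies $\Gamma\sigma^2+\eta\le C(0.95)^n$.*

*Proof.* Put $\beta=(1+2^{-1/2})/2$, $M=\lceil\beta^{-n/3}\rceil$ and $\chi(u)=\exp(2\pi\sqrt{-1}\,u/M)$. The kernel $\chi(jS)$ is a tensor product of $2\times2$ kernels, and its operator norm $\sigma_j$ satisfies
$$\sigma_j^2=\prod_i\frac{1+|\cos(\pi ja_i/M)|}2 .$$
Choose the $a_i$ independently and uniformly modulo $M$. For $0<j<M$ we have $E\cos^2(\pi ja_i/M)=1/2$, so $E\sigma_j^2\le\beta^n$. Fix a choice with $\sum_{j=1}^{M-1}\sigma_j^2\le M\beta^n$.

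The indicator $I\{v<t\}$ is a function of $S$ modulo $M$, and its squared Fourier coefficients sum to at most 1. By the Cauchy–Schwarz inequality we may take $\sigma^2=M\beta^n$. Since $v$ has at most $M$ values, $\Gamma\le M$. Finally,
$$\eta=P\{S(x,w)\equiv\pm S(x,w')\}\le\frac2M\sum_{j=0}^{M-1}E_x|E_w\chi(jS)|^2\le\frac{2(1+\sigma^2)}M .$$
The claim follows from $\beta^{1/3}<0.95$. ∎

**Proof of Theorem 4.2(b).** Order the pairs of distinct elements of $\{0,1\}^n$ by the symmetric function $v$, breaking ties arbitrarily. Realize this ordering in $\mathcal Y$. Lemma S.1, with $\mathcal E$ the diagonal, gives $\lambda_*\le C(0.95)^n$ for every $n$. ∎

### S.6 Proof of the Upper Bound in Theorem 5.1(a)

Let $n$ be a multiple of 20 and put $r=9n/20$. Let $\mathcal K$ be the family of $n/2$-subsets of $\{1,\dots,n\}$. For $x\in\mathcal K$, let $u_x\in\mathbb R^{\binom nr}$ indicate the $r$-subsets contained in $x$. Then $u_x^\top u_w=\binom{|x\cap w|}r$.

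If $|D|=s<r$, summing the coordinates of $u_x$ over the supersets of $D$ gives $\binom{n/2-s}{r-s}I\{D\subseteq x\}$. Hence $\binom{|x\cap w|}s$ is a symmetric bilinear form in $u_x,u_w$. So is every polynomial in $|x\cap w|$ of degree below $r$. By interpolation, some symmetric matrix $L$ satisfies
$$u_x^\top Lu_w=-(|x\cap w|\bmod2)\qquad\text{whenever }|x\cap w|<r .$$

Now take $V=\mathcal K^n$. For small $\delta>0$, define
$$y_x=\bigoplus_{l=1}^n(I+\delta2^{n-l}L)^{1/2}u_{x_l},\qquad v(x,w)=\sum_{l=1}^n2^{n-l}(|x_l\cap w_l|\bmod2).$$
Let $\mathcal E$ consist of the pairs with $|x_l\cap w_l|\ge r$ for some $l$. All the $y_x$ have the same norm. Their inner products equal $-\delta v$ off $\mathcal E$, and are at least $1-O(\delta)$ on $\mathcal E$. So Lemma S.1 applies when $\delta$ is small.

We next bound its parameters. Write $h_2$ for binary entropy. Since $|\mathcal K|\ge2^n/(n+1)$ and $h_2(0.1)<1/2$,
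$$\rho\le\frac n{|\mathcal K|}\sum_{j\ge r}\binom{n/2}j^2\le n(n+1)2^{nh_2(0.1)-n}\le n(n+1)2^{-n/2}.$$
The kernel $(-1)^{|x\cap w|}$ on $\mathcal K$ is a submatrix of a Hadamard matrix of order $2^n$. Its norm on $L_2(\mathcal K)$ is therefore at most $\sigma_0=(n+1)2^{-n/2}$.

The event $\{v<t\}$ is a disjoint union of at most $n$ events that each prescribe an initial string of parities. The indicator of each is an average of signed tensor products of parity kernels. Every nonempty product has norm at most $\sigma_0$, so we may take $\sigma=n\sigma_0$.

By symmetry, $\pi_x$ does not depend on $x$, so $\Gamma=1$. Given $x$, the $n$ parity signs are independent, with means at most $\sigma_0$ in absolute value. Thus $\eta\le\{(1+\sigma_0)/2\}^n\le C2^{-n}$.

Lemma S.1 gives $\lambda_*\le Cn^42^{-n}$ in every dimension at least $n\binom nr$. Since $h_2(0.45)<0.9928$, we have $n\binom nr\le n2^{0.9928n}$. For large $q$, take the largest multiple $n$ of 20 with $n2^{0.9928n}\le q$. The bound follows because $1.007\times0.9928<1$. ∎

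### S.7 Proof of Theorem 5.2

Part (a) follows from Theorem 5.1(a). The main step for the rest converts determinants into distances.

**Lemma S.3.** *Let $V$ be finite and let $t_x$, $x\in V$, be distinct reals. Let $N(x,w)=U_xW_w$, with $U_x\in\mathbb R^{k\times r}$ and $W_w\in\mathbb R^{r\times k}$, be invertible for $x\ne w$. Then there are $y_x(T)\in\mathcal S^+_{2k+2r}$ such that, for $x\ne w$ and $T\to\infty$,*
$$d_A^2(y_x,y_w)=32k\log^2T+16\log T\cdot\log\big|(t_x-t_w)^{2k}\det N(x,w)\det N(w,x)\big|+O(1).$$

*Proof.* Put
$$P_x=\begin{pmatrix}t_xW_x\\W_x\end{pmatrix},\qquad Q_x=\begin{pmatrix}U_x&-t_xU_x\end{pmatrix},\qquad g_x=\begin{pmatrix}I_k&0&0\\TP_x&I_{2r}&0\\0&TQ_x&I_k\end{pmatrix},$$
and let $y_x=g_xg_x^\top$. Then $Q_xP_w=(t_w-t_x)N(x,w)$, and in particular $Q_xP_x=0$. It follows that
$$g:=g_x^{-1}g_w=\begin{pmatrix}I&0&0\\TA&I&0\\T^2D&TA'&I\end{pmatrix},$$
where $A=P_w-P_x$, $A'=Q_w-Q_x$ and $D=(t_x-t_w)N(x,w)$. Writing $s_i$ for decreasing singular values, we have $d_A^2(y_x,y_w)=4\sum_i\log^2s_i(g)$.

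By Weyl's inequality, $s_i(g)=T^2s_i(D)+O(T)$ for $i\le k$. Hence
$$\sum_{i\le k}\log^2s_i(g)=4k\log^2T+4\log T\log|\det D|+O(1).$$
Multiply the first block column of $g$, the matrix $(T^2D)^{-1}$, and the last block row of $g$. The product has rank $k$, agrees with $g$ in that column and row, and is bounded elsewhere. Thus $s_{k+1}(g)=O(1)$.

The inverse $g^{-1}$ has the same form, with $x$ and $w$ exchanged. This determines the $k$ smallest singular values of $g$, and shows that the middle ones are bounded away from zero. Adding the three contributions proves the lemma. ∎

**The upper bound in (b).** We may assume $m\ge18$. Put $n=\lfloor m/18\rfloor$ and take $V$, $\chi$, $a_i$ and $v$ from Lemma S.2. Call a square matrix function *bilinear* if it has the form $N_0+D_xD'_w$, with square factors. We construct two such functions.

First, let $\Pi$ be $2^{-1/n}$ times the cyclic shift on $\mathbb C^n$. Then
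$$\det\big[I-\operatorname{diag}\{\chi(a_ix_iw_i)\}\,\Pi\big]=1-\chi(S)/2 .$$
This matrix is bilinear, because $\chi(a_ix_iw_i)=1+\{\chi(a_i)-1\}x_iw_i$. Regarded as a real $2n\times2n$ matrix $N_1$, it is still bilinear, and
$$\det N_1(x,w)=|1-\chi(S)/2|^2=v(x,w)\ge1/4 .$$

Second, fix $\delta\in(0,1/2)$ and put $t_x=\sum_ix_i\delta^i$. These numbers are distinct. Let $\gamma_0=0$ and $\gamma_l=\delta^{-3nl}$ for $l\ge1$. Define
$$e_i=I\{x_i=w_i\}=\tfrac12+\tfrac12(2x_i-1)(2w_i-1).$$
Let $N_2$ be the $n\times n$ matrix whose first row is $(\gamma_l-\gamma_{l-1})_{l=1}^n$. Its row $i+1$ has $-e_i$ in column $i$, has 1 in column $i+1$, and is zero elsewhere. It is bilinear, with $D'_w=\operatorname{diag}(2w_i-1)$.

Every row of $N_2$ but the first annihilates $(1,e_1,e_1e_2,\dots)^\top$. The corresponding column operation gives, for $x\ne w$,
$$\det N_2(x,w)=\sum_{l=1}^n(\gamma_l-\gamma_{l-1})e_1\cdots e_{l-1}=\gamma_j,$$
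where $j$ is the first index with $x_j\ne w_j$. On the other hand, $|t_x-t_w|=\delta^j\{1+O(\delta)\}$. Hence $|t_x-t_w|^{3n}\det N_2(x,w)\to1$ as $\delta\to0$.

The block diagonal matrix $N=N_1\oplus N_2$ is bilinear of size $k=3n$. It factors as
$$N(x,w)=\begin{pmatrix}N_0&D_x\end{pmatrix}\begin{pmatrix}I\\D'_w\end{pmatrix},$$
with inner dimension $r=6n$. Lemma S.3 gives points in $\mathcal S^+_{18n}$. Appending an identity block places them isometrically in $\mathcal S_m^+$.

As $\delta\to0$, the coefficient of $\log T$ in Lemma S.3 tends to $32\log v(x,w)$. There are finitely many pairs. Choosing first $\delta$ small and then $T$ large, we obtain distinct points such that, for $w,w'\ne x$,
$$v(x,w)<v(x,w')\ \Longrightarrow\ d_A(y_x,y_w)<d_A(y_x,y_{w'}).$$

Apply Lemma S.1 with $\mathcal E$ the diagonal, giving each $\mu_x$ a smooth compactly supported density. Spheres of either metric are diffeomorphic images of Euclidean spheres, so $\mu$ vanishes on them. By Lemma S.2, $\lambda(\mu)\le C(0.95)^n$ under $d_A$.

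**Positivity in (b).** We use two published results. The real field with exponentiation is o-minimal (Wilkie, 1996). Every definable family of sets in an o-minimal structure has finite Vapnik–Chervonenkis dimension (Laskowski, 1992).

The relation $d_A(z,y)<r$ involves only eigenvalues, logarithms and arithmetic, so it is definable. Hence, for some $h$, balls shatter no set of $h$ points. Take $h$ labels, together with one further label for each subset of them. Order the pairs so that every pair formed by a subset and one of its members precedes all other pairs. If this ordering occurred, balls of a common radius would shatter $h$ points. Theorem 4.2(a) therefore gives $\lambda_*>0$.

**Part (c).** Let $X$ be uniform on $[0,1]^2$, and let $Y=g(x_1)$ have the law $\mu$ constructed above. Then $\lambda(X,Y)=\lambda(\mu)$ under each metric. Apply Theorem 3.2(a) with $d_L$ and Theorem 3.2(c) with $d_A$. ∎
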